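\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand*{\eps}{\varepsilon}
\newcommand*{\defeq}{\coloneqq}
\newcommand*{\ceil}[1]{\lceil #1 \rceil}
\newcommand*{\floor}[1]{\lfloor #1 \rfloor}
\newcommand*{\A}{\mathcal{A}}
\newcommand*{\B}{\mathcal{B}}
\newcommand*{\Pc}{\mathcal{P}}
\newcommand*{\Ihat}{\widehat{I}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Sum}{sum}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Online Bin-Packing in Constant Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider online bin-packing of $n$ items of integer size into bins of a known capacity $U$.
We show that any deterministic online algorithm with asymptotic ratio $R$ can be converted
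into one that uses at most $(R+\eps)\opt + O(\log U)$ bins and keeps only
$O(\log U + \log n)$ bits, that is, $O(1)$ words, between arrivals.
The hidden constants depend on $\eps$ and on the given algorithm.
If that algorithm runs in polynomial time, the temporary work space is polylogarithmic.
We also consider the traditional measure of space, the number of open bins, and give a
randomized algorithm that attains the harmonic constant $T_\infty \approx 1.69103$
in expectation with three open bins.
\end{abstract}

\setlength{\parskip}{0.6em}
\setlength{\parindent}{0pt}

\section{Introduction}

In online bin-packing, items arrive one by one, and each must be placed irrevocably in a bin
before the next is revealed. Algorithms are compared by their asymptotic approximation ratio (AAR).

The Harmonic algorithm of Lee and Lee \cite{leelee} sorts items into $k$ fixed size classes
and packs each class separately. As $k$ grows, its AAR tends to $T_\infty \approx 1.69103$;
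Sharma \cite{sharma} gives a detailed analysis of the harmonic function behind this bound.
No algorithm with a bounded number of open bins can beat $T_\infty$ \cite{leelee}.
This is often summarized, as in \cite{sharma}, by calling the ratio optimal for
$O(1)$-space online algorithms. But open bins and memory are different resources.
We ask what an online algorithm can achieve if $O(1)$ space is taken literally,
as a constant number of machine words.

Refinements of Harmonic get below $T_\infty$ by combining classes in a bin, and reach
$1.58889$ \cite{seiden}. They essentially only need to count bins of each kind.
However, no algorithm of this type can beat $1.58333$ \cite{ramanan}.
Heydrich and van Stee \cite{heydrich} passed this barrier, and Balogh et al.~\cite{ah}
reached $1.57829$ (a recent preprint \cite{martin} reports a slightly sharper analysis).
Both algorithms consult the exact contents of an unbounded number of bins.
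The best AAR $R^*$ of deterministic online algorithms is unknown,
but it is at least $1.54278$ \cite{lower}.

We show that for integer inputs this extra memory is unnecessary.
\emph{Every} online algorithm can be imitated with $O(1)$ words, at the price of $\eps$
in the ratio and an additive term polylogarithmic in the bin capacity.
Like Harmonic, our algorithm has constantly many size classes and a counter for each.
The difference is that the class boundaries occasionally move.

The closest earlier work that we know of is as follows.
Cormode and Vesel\'y \cite{cormode} use quantile summaries to estimate the optimal number
of bins in small space, and such summaries fit in $O(1/\eps)$ words \cite{gupta}.
These methods do not assign items to bins on arrival.
Chen, Ye and Zhang \cite{chen} approach the best online ratio for a fixed capacity,
but not in a number of words independent of the capacity.
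We borrow linear grouping \cite{fvl}, rounding of the configuration LP \cite{kk},
and multiplicative weights \cite{lw}. Describing data by a short sequence of weight updates
is familiar from private data analysis \cite{hardt}, and replicating a small template packing
is familiar from bin-packing with predictions \cite{aks}.

We also return to counting open bins.
Two open bins give AAR $1.7$ \cite{csirik}, and $O(\log\log(1/\eps))$ open bins give
$T_\infty + \eps$ \cite{woeginger}. Galambos and Woeginger \cite{galambos} attain $T_\infty$
itself with three open bins by repacking their contents.
We show that a single random choice can replace the repacking.

\subsection{Preliminaries}

An instance $I$ is a sequence of sizes in $(0,1]$. We write $|I|$ for its length,
$\Sum(I)$ for its total size, and $\opt(I)$ for the least number of unit bins that hold it.

An online algorithm $\A$ answers each item with a bin number from $\{1, 2, \ldots\}$
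and never overfills a bin. Its cost $\A(I)$ is the largest number that it uses,
so it pays for skipped bins too. An algorithm with unlimited memory can number its bins
in order of first use, and we assume that it does.
The AAR of $\A$ is the infimum of all $R$ for which some constant $c$ gives
$\A(I) \le R\opt(I) + c$ for all $I$.
A randomized algorithm is a distribution over deterministic ones,
and the instance is fixed independently of its random choices.

For an integer $U \ge 2$, let $G_U \defeq \{1/U, 2/U, \ldots, 1\}$ and
$b \defeq \ceil{\log_2 U}$. A \emph{$U$-instance} has all its sizes in $G_U$.
Our low-memory algorithms are given $U$, but not the number $n \ge 2$ of items.
A \emph{word} consists of $b + \ceil{\log_2 n}$ bits.

\begin{definition}
A deterministic online algorithm keeps $S$ bits if its state between arrivals is a string of
at most $S$ bits, and both its answer and its next state are determined by $U$,
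the current state and the current item.
\end{definition}

In particular, the algorithm cannot inspect the bins or reread its earlier answers.
We account separately for temporary work space that is erased before the next arrival.

\subsection{Formal Statement of Results}

In Theorems~\ref{thm:main} and~\ref{thm:rand}, $R \ge 1$, $c \ge 0$ and $\eps > 0$ are
constants, and the $O(\cdot)$ notation hides factors that depend on them alone.

\begin{theorem}
\label{thm:main}
Let $\A$ be a deterministic online algorithm with $\A(I) \le R\opt(I) + c$ for all $I$.
There is a deterministic online algorithm $\B$ that, for every $U$ and every $U$-instance $I$,
keeps $O(1)$ words and satisfies
\[ \B(I) \le (R+\eps)\opt(I) + O(b). \]
On all but $O(b \log n)$ items, $\B$ performs $O(1)$ word operations.
If $\A$ runs in polynomial time, each of the remaining items takes time and
temporary space polynomial in $b + \log n$.
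\end{theorem}

\begin{corollary}
For each $\eps > 0$, some deterministic online algorithm keeps $O(1)$ words and packs every
$U$-instance into $(R^* + \eps)\opt(I) + O(b)$ bins.
By \cite{ah}, $1.5783\opt(I) + O(b)$ bins can be achieved in this way.
\end{corollary}

For comparison, Next Fit already keeps a bin number and a load,
while a counter for each possible load would take $U$ words.
With a larger additive term, we can match randomized algorithms as well.

\begin{theorem}
\label{thm:rand}
Let $\A$ be a randomized online algorithm with $\E[\A(I)] \le R\opt(I) + c$ for all $I$.
There is a deterministic online algorithm that keeps $O(1)$ words and packs every
$U$-instance into $(R+\eps)\opt(I) + O(b^2)$ bins.
Its transition rule is chosen separately for each $U$, with no claim of efficiency.
\end{theorem}

The memory bound is tight for items larger than $1/3$.

\begin{theorem}
\label{thm:lb}
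Suppose a deterministic online algorithm keeps $S$ bits on all $U$-instances that have
at most $2n$ items, each larger than $1/3$. Then $S \ge \log_2 n$.
If, for some $\gamma > 0$, it uses at most $(3/2-\gamma)n$ bins whenever such an instance
has $\opt(I) = n$, then also $2^S \ge \gamma(U-6)/9$.
\end{theorem}

The last result concerns open bins, that is, bins that may still receive items.
It holds for arbitrary real sizes.

\begin{theorem}
\label{thm:three}
There is a randomized online algorithm that has at most three open bins at any time,
never repacks, and uses at most $T_\infty \opt(I) + 2$ bins in expectation.
\end{theorem}

The factor $T_\infty$ is optimal, since the lower bound of \cite{leelee} uses fixed instances
and so applies to every outcome of the random choices.
We do not know whether two open bins suffice.

\section{Simple Reductions}

We need three standard facts. The first one removes very small items.

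Fix an integer $q \ge 2$ and call an item \emph{tiny} if its size is at most $1/q^2$.
Pack tiny items by Next Fit into \emph{containers} of size $1/q$.
Obtain $I'$ from $I$ by deleting the tiny items and inserting each container,
as an item, at the moment it is opened.
An online packing of $I'$ gives an online packing of $I$
if we remember the load and the bin number of the current container.

\begin{lemma}
\label{lem:tiny}
$\opt(I') \le (1 + 3/q)\opt(I) + 1$ and $|I'| \le q^2\opt(I')$.
\end{lemma}
\begin{proof}
Let $V \le \opt(I)$ be the total size of the tiny items.
All containers but the last hold more than $(q-1)/q^2$, so there are at most
$Vq^2/(q-1) + 1 \le qV + 2\opt(I) + 1$ containers.
Deleting the tiny items from an optimal packing makes room for at least $qV - \opt(I)$ of them.
At most $3\opt(I)+1$ remain, and they fit in $3\opt(I)/q + 1$ new bins.
The second claim holds because all sizes in $I'$ exceed $1/q^2$.
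\end{proof}

When an item $x$ is rounded up to $\widehat{x}$, we say that it \emph{crosses}
the points $z$ with $x \le z < \widehat{x}$.

\begin{lemma}
\label{lem:cross}
Let $\Ihat$ be obtained by rounding up the items of a $U$-instance $I$.
If each $z \in G_U$ is crossed by at most $D$ items, then $\opt(\Ihat) \le \opt(I) + D$.
\end{lemma}
\begin{proof}
We may assume that $D$ is an integer. Let $z$ be the $j$th largest size in $I$.
At most $j-1$ items of $I$ exceed $z$, so at most $j-1+D$ items of $\Ihat$ do.
Hence the $(j+D)$th largest item of $\Ihat$ fits in the place of the $j$th largest item of $I$.
Give each of the $D$ largest items of $\Ihat$ its own bin.
\end{proof}

\begin{lemma}
\label{lem:scale}
If $J$ has at most $d$ distinct sizes and $t$ copies of $J$ fit together in $m$ bins,
then $\opt(J) \le m/t + d$.
\end{lemma}
\begin{proof}
The configuration LP of $J$ has a nonnegative variable for each way to fill a bin
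and a covering constraint for each size.
The given packing, scaled by $1/t$, is a solution of value at most $m/t$.
A basic optimal solution has at most $d$ nonzero variables. Round them up.
\end{proof}

\section{Rounding with Moving Classes}
\label{sec:round}

Fix an integer $k \ge 2$. We want to round items up on arrival, using $k$ classes at a time,
so that no point is crossed often. Fixed classes cannot do this, because all items may cross
the same point. We therefore move the boundaries towards the points that have been crossed most.

Let $\rho \defeq kb$. A \emph{stage} consists of $\rho$ \emph{rounds} of $M$ items each.
Every $z \in G_U$ has a \emph{level} $\ell(z)$, which is $0$ when the stage begins,
and a \emph{weight} $w(z) \defeq (1+1/k)^{\ell(z)}$. Let $W$ be the total weight.
A round has three steps.
\begin{enumerate}
\item Let $u_0 \defeq 0$. For $1 \le i \le k$, let $u_i$ be the least $z \in G_U$ with
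$\sum_{y \le z} w(y) \ge iW/k$. Thus $u_k = 1$.
\emph{Class} $i$ is the (possibly empty) interval $(u_{i-1}, u_i]$, and $u_i$ is its \emph{cap}.
\item Round each arriving item up to the cap of its class.
Let $n_i$ be the number of items that fall in class $i$ during the round.
\item For each $i$, let $a_i \defeq \ceil{kn_i/M}$, and add $a_i$ to $\ell(z)$
for all $z$ with $u_{i-1} < z < u_i$.
\end{enumerate}
We use the coarse counts $a_i \in \{0, \ldots, k\}$ so that a round can be recorded
in a constant number of bits. These records determine all the caps of the stage.

\begin{lemma}
\label{lem:round}
In one stage, complete or not, each $z \in G_U$ is crossed by at most $10\rho M/k$ items.
\end{lemma}
\begin{proof}
If the input ends inside a round, apply step 3 to that round too.
In every round $a_i \le k$ and $\sum_i a_i \le 2k$.
In particular, $(1+1/k)^{a_i} \le e^{a_i/k} \le 1 + 2a_i/k$.
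By step 1, the points strictly between $u_{i-1}$ and $u_i$ have total weight at most $W/k$.
So step 3 increases $W$ by at most
\[ \sum_{i=1}^k \frac{W}{k}\cdot\frac{2a_i}{k} \le \frac{4W}{k}. \]
Initially $W = U$. Hence at the end, $(1+1/k)^{\ell(z)} \le Ue^{4\rho/k}$ for every $z$.
Since $\ln(1+1/k) \ge 1/(2k)$ and $\ln U \le b$, we get $\ell(z) \le 2kb + 8\rho = 10\rho$.

An item of class $i$ crosses only points strictly between $u_{i-1}$ and $u_i$,
and $n_i \le a_iM/k$. So at most $\ell(z)M/k$ items cross $z$.
\end{proof}

\section{Upper Bound}
\label{sec:upper}

We now imitate $\A$ by an algorithm $\B_k$. The idea is to show $\A$ a single item in place
of a large batch of items with the same cap, and to replicate each of its bins.
To keep the input of $\A$ short, batches must grow over time, which forces us to restart $\A$.
We run $k$ copies of $\A$ with staggered lifetimes,
so that each restart affects only a $1/k$ fraction of the items.
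In this section, hidden constants may also depend on $k$.

Let $M_0 \defeq \ceil{2Rk^3 + c}$ and $L \defeq \rho M_0 = O(b)$. Since $\rho \ge k$,
\begin{equation}
\label{eq:L}
2Rk^2\rho + c \le L/k.
\end{equation}
Divide the input into stages $s = 0, 1, 2, \ldots$
Stage $s$ is rounded as in Section~\ref{sec:round} with $M = 2^sM_0$, so it has $2^sL$ items.
The items of one class in one round form a \emph{group}.

For each $e \ge 0$ there is a separate copy of $\A$, whose \emph{batch size} is
$K_e \defeq 2^{\max(e-k+1,\,0)}$.
Copies $s, s+1, \ldots, s+k-1$ are \emph{active} in stage $s$.
Items are packed as follows.
\begin{enumerate}
\item Deal the items of each group cyclically to the $k$ active copies.
Cut the items that copy $e$ gets from the group into consecutive \emph{batches} of $K_e$ items.
The last batch may remain incomplete.
\item When the first item of a batch arrives, feed copy $e$ one item
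whose size is the cap of the group.
If the copy opens a new bin for it, reserve the next $K_e$ unreserved bin numbers
as the \emph{block} of that bin.
\item Put the $p$th item of the batch in the $p$th bin of the block
that belongs to the bin chosen in step 2.
\end{enumerate}
A real bin gets at most one item from each batch assigned to its block.
The caps of those batches share a bin of $\A$, so the packing is feasible.

\subsection{Number of Bins}

\begin{lemma}
\label{lem:cost}
For every $U$-instance $I$ with $n$ items, $\B_k(I) \le R\opt(I) + 24Rn/k + 7RL$.
\end{lemma}
\begin{proof}
Suppose the last item arrives in stage $\sigma$. Then $(2^\sigma - 1)L < n$, so
\[ N \defeq \sum_{s=0}^{\sigma} 2^sL = (2^{\sigma+1}-1)L < 2n + L. \]
Let $\Ihat$ be the rounded instance. By Lemmas~\ref{lem:round} and~\ref{lem:cross},
$\opt(\Ihat) \le \opt(I) + 10N/k$.

Let $J_e$ be the input of copy $e$, and let $\Ihat_e$ be the part of $\Ihat$
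that lies in stages $0, \ldots, e$.
Copy $e$ is active in at most $k$ stages, none later than stage $e$.
So it meets at most $k^2\rho$ groups, all within $\Ihat_e$.
A group of $m$ items gives it at most $\ceil{m/k}$ items,
and hence at most $\floor{m/(kK_e)} + 1$ batches.
Delete from $J_e$ one item for each group that contributes to it.
What remains has at most $k^2\rho$ distinct sizes,
and $kK_e$ copies of it form a sub-multiset of $\Ihat_e$. By Lemma~\ref{lem:scale},
\begin{equation}
\label{eq:J}
\opt(J_e) \le \frac{\opt(\Ihat_e)}{kK_e} + 2k^2\rho.
\end{equation}
Using \eqref{eq:L}, the number of bins reserved for copy $e$ is
\begin{equation}
\label{eq:copy}
K_e\,\A(J_e) \le K_e(R\opt(J_e) + c) \le \frac{R}{k}\opt(\Ihat_e) + \frac{K_eL}{k}.
\end{equation}
We add this over $0 \le e \le \sigma+k-1$.
The $k$ copies with $e \ge \sigma$ have $\Ihat_e = \Ihat$. For the others,
\[ \sum_{e < \sigma} \opt(\Ihat_e) \le \sum_{e < \sigma} |\Ihat_e|
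\le \sum_{e < \sigma} 2^{e+1}L \le N. \]
Also, $\sum_e K_e = k - 1 + N/L$. Therefore,
\[ \B_k(I) \le R\opt(\Ihat) + \frac{(R+1)N}{k} + L \le R\opt(I) + \frac{12RN}{k} + L. \]
The lemma follows from $N < 2n+L$ and $k \ge 2$.
\end{proof}

\subsection{Memory}

Writing down the inputs of the active copies could take order $b^2$ bits.
We store only the events from which they can be rebuilt.

\begin{lemma}
\label{lem:memory}
$\B_k$ can be implemented so that it keeps $O(b + \log n)$ bits
and meets the bounds on time and temporary space in Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
We keep the stage number, the position in the stage, the current caps $u_i$ and counters $n_i$,
and the number of reserved bins. For each of the $k^2$ pairs of a class and an active copy,
we also keep the first bin number of the block used by its current batch.
Bin numbers are $O(n+b)$ by Lemma~\ref{lem:cost}, so all this takes $O(1)$ words.
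It lets us place an item with $O(1)$ word operations,
unless the item starts a batch or ends a round.

The \emph{transcript} of a stage lists two kinds of events in chronological order.
When a batch starts, it records the class and which of the $k$ active copies is involved.
When a round ends, it records $(a_1, \ldots, a_k)$.
Each event takes $O(1)$ bits.
Stage $s$ has batch sizes at least $2^{s-k+1}$ and at most $k^2\rho$ incomplete batches.
So its transcript has at most
\[ 2^{k-1}L + k^2\rho + \rho = O(b) \]
events. For each of the latest $2k$ stages, including the current one, we keep the transcript
and the number of bins reserved before the stage began. This takes $O(b + \log n)$ bits.

These data suffice to process an event.
Levels are reset in every stage, so a transcript determines all caps of its stage.
Any copy that was active in one of the latest $k$ stages began within the latest $2k$ stages.
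We can therefore rebuild its entire input and rerun $\A$ on it.
This reveals which batches of the latest $k$ stages reserved a block,
and the stored counts then give the position of each such block.
These include all blocks of the currently active copies.

There are $O(\log n)$ stages, and hence $O(b\log n)$ events.
Each needs $O(1)$ runs of $\A$ on $O(b)$ items.
The function $\ell$ is piecewise constant with $O(b)$ pieces,
and the weights are rationals of $O(b)$ bits.
So the caps can be found by binary search in time polynomial in $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run $\B_k$ with $k = q^3$ on $I'$, which is a $qU$-instance with at most $n$ items.
By Lemmas~\ref{lem:tiny} and~\ref{lem:cost}, the cost is at most
\[ R\left(1 + \frac{24}{q}\right)\opt(I') + O(b)
\le R\left(1 + \frac{24}{q}\right)\left(1 + \frac{3}{q}\right)\opt(I) + O(b). \]
Choose $q$ so that the coefficient is at most $R + \eps$, and apply Lemma~\ref{lem:memory}.
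\end{proof}

The resulting number of words is exponential in $1/\eps^3$. We have not tried to reduce it.

\subsection{Imitating a Randomized Algorithm}

We replace the distribution by a small sample, as in Newman's argument \cite{newman}.

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
The input of a copy is decoded from at most $k$ transcripts and its position among
the active copies. Let $\mathcal{J}$ be the set of all sequences that can be decoded
from transcripts within the length bound of Lemma~\ref{lem:memory}.
This set does not depend on the answers of $\A$ or on the lengths of the rounds.
It has $2^{O(b)}$ members, each of length at most $H = O(L)$.

Draw deterministic algorithms $\A_1, \ldots, \A_\tau$ independently from $\A$.
Their costs on $J \in \mathcal{J}$ lie in $[0,H]$.
By Hoeffding's inequality, their average exceeds $\E[\A(J)] + L/k$ with probability at most
$\exp(-2\tau L^2/(kH)^2)$. By a union bound, for some $\tau = O(b)$ we can fix a sample with
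\[ \frac{1}{\tau}\sum_{j=1}^{\tau} \A_j(J) \le R\opt(J) + c + \frac{L}{k}
\qquad\text{for all } J \in \mathcal{J}. \]
Now multiply all round lengths and batch sizes of $\B_k$ by $\tau$.
Copy $e$ runs all of $\A_1, \ldots, \A_\tau$ on the same input,
and each of their bins gets a block of $K_e$ real bins.
A batch is cut into $\tau$ parts of $K_e$ items,
and part $j$ goes to the block chosen by $\A_j$.

The length bound on transcripts is unchanged, so $J_e \in \mathcal{J}$.
We recompute the required block from the transcripts at every arrival,
so the memory bound is unchanged as well.
Inequality \eqref{eq:J} holds with $\tau K_e$ in place of $K_e$, and \eqref{eq:copy} becomes
\[ K_e \sum_{j=1}^{\tau} \A_j(J_e) \le \frac{R}{k}\opt(\Ihat_e) + \frac{2\tau K_eL}{k}. \]
Summing as before, now with $N = (2^{\sigma+1}-1)\tau L < 2n + \tau L$, gives a cost of at most
$R\opt(I) + 26Rn/k + O(b^2)$. Tiny items are handled as in Theorem~\ref{thm:main}.
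\end{proof}

\section{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
There are fewer than $2^{S+1}$ states.
On $2n$ items of size $1$, the algorithm gives $2n$ different answers,
so it visits $2n$ different states. Hence $S \ge \log_2 n$.

The set $G_U \cap (1/3, 1/2)$ has at least $U/6 - 1$ elements.
For each $x$ in it, consider the prefix that consists of $n$ items of size $1-x$.
It is packed into a set $P_x$ of $n$ bins, all numbered at most $3n/2$.

Suppose the prefixes of $x_1 < \cdots < x_m$ lead to the same state.
If $n$ items of size $x_j$ follow, they go to the same bins after each of these prefixes.
For $i < j$ we have $(1 - x_i) + x_j > 1$, so these bins avoid $P_{x_i}$.
The sets $P_{x_j} \setminus \bigcup_{i<j} P_{x_i}$ are disjoint,
so we can fix $j$ whose set has at most $3n/(2m)$ bins.

The prefix of $x_j$ followed by $n$ items of size $x_j$ has optimum $n$.
At most $3n/(2m)$ of the later items join earlier ones, and the rest fit at most two to a bin.
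So the cost is at least $(3/2 - 3/(4m))n$, which forces $m \le 3/(4\gamma)$.
Therefore $2^{S+1} \cdot 3/(4\gamma) \ge U/6 - 1$.
\end{proof}

If all items exceed $1/3$, the algorithm of Theorem~\ref{thm:main} feeds only such items
to $\A$, so it needs the guarantee of $\A$ only for them.
Babel et al.~\cite{babel} achieve AAR $1 + 1/\sqrt{5} < 1.45$ when a bin may hold at most
two items, which is automatic here.
Hence, for items larger than $1/3$ and $n$ at least a large constant times $b$,
the guarantee $1.45\opt(I) + O(b)$ takes exactly $\Theta(b + \log n)$ bits.
We do not know whether the term $b$ is necessary for approaching $R^*$ on general instances.

\section{Three Open Bins and Harmonic Numbers}

This section is independent of the preceding ones.
Following \cite{sharma}, let $r_1 \defeq 1$ and $r_{j+1} \defeq r_j(r_j+1)$,
so that $T_\infty = \sum_{j \ge 1} 1/r_j$. Let $t_j \defeq r_j + 1$.
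Since $1/t_j = 1/r_j - 1/r_{j+1}$,
\begin{equation}
\label{eq:sylvester}
\sum_{j < i} \frac{1}{t_j} = 1 - \frac{1}{r_i}
\qquad\text{and}\qquad \sum_{j \ge 2} \frac{2}{t_j} = 1.
\end{equation}
As in \cite{woeginger,galambos}, we use the intervals
$C_j \defeq (1/t_j, 1/r_j]$ and $D_j \defeq (1/r_{j+1}, 1/t_j]$.

For $j \ge 2$, algorithm $\Pc_j$ devotes one open bin to the items of $C_j$
and packs them $r_j$ to a bin.
The other items share an \emph{old} bin and a \emph{young} bin, both initially empty,
under a rule studied in \cite{csirik}.
An item goes to the old bin if it fits, and otherwise to the young bin.
If it fits in neither, the fuller bin is closed, the other becomes the old bin,
and the item starts a new young bin.

Our algorithm picks $j \ge 2$ with probability $2/t_j$, once, and runs $\Pc_j$.
By \eqref{eq:sylvester}, the probabilities $2/3, 2/7, 2/43, \ldots$ add up to $1$.

Let $h(y) \defeq y^2/(1-y)$ on $[0,1/3]$ and $h(y) \defeq 2y - 1/2$ on $[1/3,1/2]$.
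The second piece is a chord of $y^2/(1-y)$.
So $h$ is increasing and convex, $h(y) \ge y^2/(1-y)$,
and $h(1/m) = 1/(m(m-1))$ for all integers $m \ge 2$.
Define the \emph{bonus} of an item under $\Pc_j$ as
\[ \beta_j(y) \defeq \begin{cases}
5/9 & y \in (2/3, 1] \\
1/2 & y \in (1/2, 2/3] \\
\max(h(y),\, 3y/t_j) & y \in (1/r_j, 1/2] \\
1/r_j - y & y \in C_j \\
y/t_j & y \in D_j \\
h(y) & y \in (0, 1/r_{j+1}].
\end{cases} \]

\begin{lemma}
\label{lem:bonus}
$\Pc_j$ uses at most $\Sum(I) + \sum_{y \in I}\beta_j(y) + 2$ bins.
\end{lemma}
\begin{proof}
Items of $C_j$ have $y + \beta_j(y) = 1/r_j$, so they pay for all their bins but one.
For the other items, we show that the bonuses cover the empty space in the closed bins.
This is enough, because the nonempty bins among the final old and young bins
have total empty space at most $1$.

Suppose a bin is closed with empty space $g > 0$.
Let $y_0, \ldots, y_{p-1}$ be the items in the young bin at that moment, in order of arrival,
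and let $y_p$ be the arriving item. Then $p \ge 1$ and $\sum_{i=0}^p y_i > 1$.
None of these items fitted in the current old bin, so all of them exceed $g$.
Also $y_0 \le 1-g$, so $g < 1/2$.
Call $y_0$ and $y_p$ the \emph{ends} and the other items \emph{inner}. We claim that
\[ g \le \Phi \defeq \frac{\beta_j(y_0)}{2} + \sum_{0<i<p}\beta_j(y_i) + \frac{\beta_j(y_p)}{2}. \]
An item serves either once as an inner item or at most twice as an end,
so the claim proves the lemma. Write $t \defeq t_j$ and $v \defeq r_{j+1} = t(t-1)$.

\textbf{Case 1}: some $y_i$ exceeds $1/2$.\\
If an inner item does, or both ends do, then $\Phi \ge 1/2$.
So suppose only one end $y$ does. Then $\Phi \ge 1/4$, and we may assume $g > 1/4$.
Every $z \in (1/4,1/2] \setminus C_j$ has $\beta_j(z) \ge z/3$.
Thus $p \ge 2$ gives $\Phi \ge 1/4 + g/3 + g/6 \ge g$.
If $p = 1$, let $z$ be the other end.
For $z > 1/3$, we get $\Phi \ge 1/4 + h(z)/2 = z > g$.
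For $z \le 1/3$, we have $y > 2/3$ and $g < 1/3$, so $\Phi \ge 5/18 + g/6 \ge g$.

\textbf{Case 2}: all $y_i \le 1/2$, and $1/v \le g < 1/t$.\\
Each of the items $y$ satisfies $\beta_j(y) \ge (2\ceil{ty} - 1)g/t$.
Indeed, either $y \in D_j$ and $\ceil{ty} = 1$, or $y > 1/r_j$ and $2\ceil{ty} - 1 < 3ty$.
So an end contributes at least $(\ceil{ty} - 1/2)g/t$ to $\Phi$,
and an inner item at least $\ceil{ty}g/t$.
Since $\sum_i \ceil{ty_i} \ge t+1$, we get $\Phi \ge g$.

\textbf{Case 3}: all $y_i \le 1/2$, and $g < 1/v$ or $g \ge 1/t$.\\
We show that each of the items $y$ satisfies $\beta_j(y) \ge g(2y-g)/(1-g)$.
The right side increases with $g$ on $[0,y]$, and equals $y^2/(1-y)$ at $g = y$.
This settles all $y \notin D_j$. If $y \in D_j$, then $g < 1/v < y$,
so the right side is at most $(2y - 1/v)/(v-1)$. This is at most $y/t$, because
\[ (v-1)\frac{y}{t} = (t-1)y - \frac{y}{t} \ge 2y - \frac{1}{t^2} \ge 2y - \frac{1}{v}. \]
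So an end contributes at least $(y - g/2)g/(1-g)$, and an inner item at least $yg/(1-g)$.
Since $\sum_i y_i > 1$, we get $\Phi \ge g$.
\end{proof}

Let $\beta \defeq \sum_{j \ge 2} (2/t_j)\beta_j$ be the expected bonus.
The next lemma explains the choice of probabilities.

\begin{lemma}
\label{lem:flat}
If $i \ge 2$ and $y \in C_i$, then $\beta(y) \le 1/r_{i+1}$.
\end{lemma}
\begin{proof}
For all $j \ne i$ we have $\beta_j(y) = h(y)$.
For $j < i$ this is the definition, and for $j > i$ it follows from
$h(y)/y \ge 1/r_i \ge 3/t_j$. Hence
\[ \beta(y) = \frac{r_i - 1}{r_i+1}\,h(y) + \frac{2}{r_i+1}\left(\frac{1}{r_i} - y\right). \]
This expression is convex in $y$ and equals $1/r_{i+1}$ at both $y = 1/t_i$ and $y = 1/r_i$.
\end{proof}

It remains to bound what \cite{sharma} calls the max-knapsack-profit of $\beta$.

\begin{lemma}
\label{lem:profit}
If $\Sum(X) \le 1$, then $\sum_{y \in X}\beta(y) \le T_\infty - 1$.
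\end{lemma}
\begin{proof}
Note that $T_\infty - 1 > 1/2 + 1/6 + 1/42 = 29/42$.

\textbf{Case 1}: all items are at most $1/2$.\\
For such sizes, $\beta_2(y) \le y/2$ and $\beta_j(y) \le y$ for $j \ge 3$.
So $\beta(y) \le 2y/3$, and the total is at most $2/3$.

\textbf{Case 2}: some item exceeds $2/3$.\\
The other items have total size below $1/3$.
For them, $\beta_2(y) \le y/3$ and $\beta_j(y) \le y/2$ for $j \ge 3$, so $\beta(y) \le 7y/18$.
The total is at most $5/9 + 7/54 = 37/54 < 29/42$.

\textbf{Case 3}: the largest item lies in $(1/2, 2/3]$.\\
Let $i \ge 2$ be the least index such that $X$ has no item in $C_i$.
Write $t \defeq t_i$ and $v \defeq r_{i+1}$.
Remove one item from each of $C_1, \ldots, C_{i-1}$.
By Lemma~\ref{lem:flat}, these contribute at most $1/r_2 + \cdots + 1/r_i$.
By \eqref{eq:sylvester}, the remaining items $Y$ satisfy $\Sum(Y) \le 1/r_i = 1/t + 1/v$.
None of them is in $C_i$, so each is at most $1/t$.

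On $(0,1/t]$ we have $\beta_i(y) \le y/t$, so $\sum_{y \in Y}\beta_i(y) \le 1/v$.
For $j \ne i$, on the same interval,
\[ \beta_j(y) \le \psi_j(y) \defeq \max(h(y), \kappa_j y), \qquad
\kappa_j \defeq \begin{cases} 3/(v+1) & j = i+1 \\ 1/(v-1) & \text{otherwise.} \end{cases} \]
This holds because $\beta_j = h$ there for $j < i$,
while $\beta_j(y) \le \max(h(y), 3y/t_j)$ and $3/t_j \le \kappa_j$ for $j > i$.
The function $\psi_j$ is increasing and convex, and vanishes at $0$.
Under the constraints on $Y$, its sum is therefore largest for the two items $1/t$ and $1/v$.
Since $1/(v-1) \le \kappa_j \le 1/(t-1)$, that sum is $(1 + \kappa_j)/v$.
Averaging over $j$,
\begin{align*}
v\sum_{y \in Y}\beta(y)
&\le 1 + \left(1 - \frac{2}{t} - \frac{2}{v+1}\right)\frac{1}{v-1} + \frac{6}{(v+1)^2}
\\ &= 1 + \frac{1}{v+1} - \frac{2}{t(v-1)} + \frac{6}{(v+1)^2}
\le 1 + \frac{1}{v+1}.
\end{align*}
The last step uses $3t(v-1) \le (v+1)^2$, which reads $45 \le 49$ for $t = 3$
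and follows from $3t \le v$ for $t \ge 7$.
So $Y$ contributes at most $1/r_{i+1} + 1/r_{i+2}$,
and the total is at most $\sum_{j=2}^{i+2} 1/r_j < T_\infty - 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
By Lemma~\ref{lem:bonus}, the expected number of bins is at most
$\Sum(I) + \sum_{y \in I}\beta(y) + 2$. The first term is at most $\opt(I)$.
Applying Lemma~\ref{lem:profit} to each bin of an optimal packing
bounds the second by $(T_\infty - 1)\opt(I)$.
\end{proof}

\end{document}
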